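\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{prob}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sech}{sech}

\title{Stability Barriers for Tensorproduct Space-Time Methods\\
in Parabolic Optimal Control:\\ Sharp constants and optimal test spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

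\begin{document}
\maketitle

\begin{abstract}
Beranek, Reinhold and Urban discretize a terminal control problem for the heat
equation by tensorproduct trial and test spaces of equal dimension. Their error
bound depends on the discrete inf-sup constant $\beta$ of the state equation,
ideally $\beta=1$. We determine how large $\beta$ can be in the natural norms,
over all temporal test spaces of that dimension, when space is refined without a
CFL condition.

For finite elements of fixed degree in time, $\beta\le 1/\sqrt2+o(1)$ as the step
size tends to zero. For continuous elements of degree $p\to\infty$ on any mesh,
$\beta\le(1+o(1))\sqrt{2\pi/\ln p}$. On uniform meshes, explicit test spaces attain
the first bound for linear elements and the second asymptotically, up to the
usual stability constant of the spatial $L_2$-projector. In contrast, there are
convergent non-local spaces whose temporal constant tends to one. For the
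optimality system with general right-hand sides, we obtain lower bounds on the
quasi-optimality constant that hold for every regularization parameter.
\end{abstract}

%====================================================================
\section{Introduction}
%====================================================================
The optimality system of a parabolic control problem couples a forward and a
backward evolution. It is therefore natural to discretize space and time
simultaneously. Beranek, Reinhold and Urban \cite{BRU} do so starting from a
variational form $b:\cY\times\cZ\to\R$ of the heat equation whose continuity and
inf-sup constants both equal one. We ask how much of this property a discretization
of their type can retain.

\paragraph{Space-time discretization}
The spaces in \cite{BRU} have the form
\begin{equation}\label{eq:spaces}
 \cY_\delta=E\otimes V_h,\qquad \cZ_\delta=F\otimes V_h,\qquad
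 1\le\dim E=\dim F<\infty,
\end{equation}
with a spatial space $V_h$ and temporal spaces $E$, $F$. We call $(E,F)$ a
\emph{square pair}. The space $\cZ_\delta$ serves both as test space for the state
and as trial space for the adjoint state and the control. The a priori estimate
\cite[Cor.~4.5]{BRU} is stated in the norms of $\cY$ and $\cZ$ and rests on a lower
bound for
\begin{equation}\label{eq:LBB}
 \beta_\delta:=\inf_{y\in\cY_\delta}\sup_{z\in\cZ_\delta}
 \frac{b(y,z)}{\|y\|_\cY\|z\|_\cZ}.
\end{equation}
The possibility of an inf-sup constant equal to one is a main reason given in
\cite{BRU} for this design.

\paragraph{Known stability results}
For the Crank--Nicolson pair used in \cite{BRU}, the value one is obtained in a
mesh-dependent norm \cite{UP}; see also \cite[Rem.~4.1]{BRU}. In the norms of
\eqref{eq:LBB}, this pair is stable only under a CFL condition
\cite{AndreevThesis,AS,LRS}. The condition can be removed by enlarging the test
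space \cite{Andreev,SW} or by using Radau schemes \cite{FHN,FGN}. These works
analyze particular test spaces. We are not aware of an earlier bound that limits
what \emph{any} temporal test space in \eqref{eq:spaces} can achieve.

\paragraph{Main results}
Let $\tau$ be the largest time step, and let $c_h$ be the norm in $H^1(\Omega)$,
equipped with the energy norm, of the $L_2(\Omega)$-projector onto $V_h$. It is
bounded for standard finite element families and equals one for spans of
eigenfunctions.
\begin{enumerate}
\item \emph{The barrier $1/\sqrt2$.} Let $E$ be local in the sense of
Definition~\ref{def:local}. This includes continuous finite elements and splines of
any fixed degree. For quasi-uniform meshes in time and space, every square pair
satisfies
\[
 \beta_\delta\le 1/\sqrt2+O(\tau+h^2/\tau)
\]
(Theorem~\ref{thm:barrier}). For the piecewise linear trial space of \cite{BRU} on a
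uniform mesh, we give a test space with $\beta_\delta\ge1/(\sqrt2\,c_h)$ for all $\tau$
and $h$ (Theorem~\ref{thm:attain}). It has tridiagonal temporal matrices and
approximates to first order.
\item \emph{No robustness in the degree.} For continuous elements of degree
$p\to\infty$ on any time mesh, every square pair satisfies
\[
 \limsup_{h\to0}\beta_\delta\le(1+o(1))\sqrt{2\pi/\ln p}.
\]
On uniform meshes, an explicitly given time-stepping scheme attains this bound,
including the constant $2\pi$, up to the factor $c_h$ (Theorem~\ref{thm:p}).
\item \emph{Locality cannot be dropped.} There are convergent square pairs of global
functions with $\beta_\delta\ge(1-o(1))/c_h$ for all $V_h$
(Theorem~\ref{thm:global}).
\end{enumerate}
The barriers carry over to the quasi-optimality constant of the optimality system,
taken over all right-hand sides, as $h\to0$ and for every regularization parameter.
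In the first case it is asymptotically at least $\sqrt2$ if the test spaces
approximate $L_2(I)$. In the second case it is at least
$(1-o(1))\sqrt{\ln p/(8\pi)}$ on uniform meshes.

\paragraph{Model problem}
We use the problem of \cite{BRU} with the identity as control operator.

\begin{prob}\label{prob}
Let $I=(0,T)$, let $\Omega\subset\R^n$ be a bounded Lipschitz domain with boundary
$\Gamma$, and let $\mu\in L_\infty(\Gamma)$ be positive a.e. Given $\lambda>0$,
$y_d\in L_2(\Omega)$ and $\eta\in L_2(I\times\Gamma)$, minimize
$\frac12\|y(T)-y_d\|_{L_2(\Omega)}^2+\frac\lambda2\|u\|_{L_2(I\times\Omega)}^2$
subject to
\[
 \dot y-\Delta y=u\ \text{ in }I\times\Omega,\qquad
 \partial_n y+\mu y=\eta\ \text{ on }I\times\Gamma,\qquad y(0)=0.
\]
\end{prob}

\paragraph{Organization of the paper}
Section~\ref{sec:prelim} reduces the stability constants to angles in $L_2(I)$.
Sections~\ref{sec:local}, \ref{sec:p} and \ref{sec:global} prove the three results
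in turn. Section~\ref{sec:end} lists consequences and open questions.

%====================================================================
\section{Preliminaries}\label{sec:prelim}
%====================================================================
\subsection{Variational formulation and optimality system}
Let $H=L_2(\Omega)$, $\cH=L_2(I;H)$ and $V=H^1(\Omega)$. We equip $V$ with the inner
product $a(\phi,\psi)=(\nabla\phi,\nabla\psi)_H+(\mu\phi,\psi)_{L_2(\Gamma)}$. The
subscript $(0)$ indicates a vanishing value at $t=0$. As in \cite{BRU}, set
\begin{gather*}
 \cZ=L_2(I;V),\qquad \cY=\cZ\cap H^1_{(0)}(I;V'),\qquad
 \|y\|_\cY^2=\|\dot y\|_{\cZ'}^2+\|y\|_\cZ^2+\|y(T)\|_H^2,\\
 b(y,z)=\int_I\langle\dot y,z\rangle_{V'\times V}+a(y,z)\,dt .
\end{gather*}
The form $b$ has norm one \cite[Prop.~2.5]{BRU}. After elimination of
$u=\lambda^{-1}z$, the optimality system of Problem~\ref{prob} is a variational
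problem on the Hilbert space $\cW=\cY\times\cZ$ with the form
\[
 L((y,z),(y',z'))=(y(T),y'(T))_H+b(y',z)+b(y,z')-\lambda^{-1}(z,z')_\cH .
\]
The method of \cite{BRU} is its Galerkin discretization on
$\cW_\delta=\cY_\delta\times\cZ_\delta$. We write $\nu_\delta\in[1,\infty]$ for the
least constant such that
\[
 \|w-w_\delta\|_\cW\le\nu_\delta\dist(w,\cW_\delta)
\]
whenever $w\in\cW$, $w_\delta\in\cW_\delta$ and $L(w-w_\delta,\cdot)$ vanishes on
$\cW_\delta$. As in the Xu--Zikatanov lemma \cite{XZ}, this constant refers to all
right-hand sides in $\cW'$, not only to those generated by $y_d$ and $\eta$.

Let $0<\sigma_1\le\sigma_2\le\dots$ be the eigenvalues of $a$ relative to $H$, and
let $\Sigma=\{\sigma_j\}$. They lie between the Neumann and Dirichlet eigenvalues.
Weyl's law \cite{NS} thus gives $\sigma_j\sim Cj^{2/n}$, and so
\begin{equation}\label{eq:weyl}
 \sigma_{j+1}/\sigma_j\to1 .
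\end{equation}
Let $(\sigma_{j,h},\phi_{j,h})$, $1\le j\le n_h$, be the $H$-orthonormal Galerkin
eigenpairs in $V_h\subset V$. Whenever we write $h\to0$, we assume that
$\dist_V(\phi,V_h)\to0$ for all $\phi\in V$. Convergence of the eigenpairs \cite{BO}
then gives, for each $j$,
\begin{equation}\label{eq:eigconv}
 \sigma_{j,h}\to\sigma_j,\qquad 1\le\sigma_{j,h}\|\phi_{j,h}\|_{V'}^2\to1 .
\end{equation}

\subsection{Reduction to the time variable}
From now on, $\|\cdot\|$ and $(\cdot,\cdot)$ refer to $L_2(I)$, and $P_X$ is the
orthogonal projector onto $X\subset L_2(I)$. For finite-dimensional $X,Y$ let
$\cos(X,Y)=\min\{\|P_Yx\|:x\in X,\ \|x\|=1\}$. Taking adjoints gives
\begin{equation}\label{eq:angles}
 1-\cos(X,Y)^2=\|P_X(\Id-P_Y)\|^2,\qquad
 \cos(X,Y)=\min_{g\perp Y,\ \|g\|=1}\dist(g,X).
\end{equation}
If $\dim X=\dim Y$, then $\cos(X,Y)=\cos(Y,X)$, because a square matrix and its
transpose have the same singular values.

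For a square pair $E\subset H^1_{(0)}(I)$, $F\subset L_2(I)$ and $\sigma>0$, put
\[
 E_\sigma=\{\dot e+\sigma e:e\in E\},\qquad \beta(\sigma)=\cos(E_\sigma,F).
\]
For $e\in H^1_{(0)}(I)$ we have
\begin{equation}\label{eq:graph}
 \|\dot e+\sigma e\|^2=\|\dot e\|^2+\sigma e(T)^2+\sigma^2\|e\|^2 .
\end{equation}
Hence $\dim E_\sigma=\dim E$. The projector $P_{E_\sigma}$ is continuous in $\sigma$
and tends to $P_E$ as $\sigma\to\infty$. The next lemma is a standard
diagonalization; see \cite{Andreev,TV} for the role of $c_h$.

\begin{lemma}[State equation]\label{lem:reduce}
For every square pair,
\[
 c_h^{-1}\min_j\beta(\sigma_{j,h})\le\beta_\delta\le\min_j\beta(\sigma_{j,h}),
 \qquad
 \limsup_{h\to0}\beta_\delta\le\beta_*:=\inf_{\sigma\in\Sigma}\beta(\sigma).
\]
\end{lemma}
\begin{proof}
For $y=\sum_je_j\otimes\phi_{j,h}$ and $z=\sum_jf_j\otimes\phi_{j,h}$ we have
$b(y,z)=\sum_j(\dot e_j+\sigma_{j,h}e_j,f_j)$ and
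$\|z\|_\cZ^2=\sum_j\sigma_{j,h}\|f_j\|^2$. So the inf-sup constant for the norm
$\|y\|_h^2=\sum_j\sigma_{j,h}^{-1}\|\dot e_j+\sigma_{j,h}e_j\|^2$ equals
$\min_j\beta(\sigma_{j,h})$. By \eqref{eq:graph}, $\|\cdot\|_h$ arises from
$\|\cdot\|_\cY$ on replacing the norm of $V'$ by that of $V_h'$. Therefore
$\|y\|_h\le\|y\|_\cY\le c_h\|y\|_h$. The last claim follows from
\eqref{eq:eigconv}.
\end{proof}

For the optimality system, define
\[
 \nu_*=\liminf_{h\to0}\inf_{\lambda>0}\nu_\delta,\qquad
 k_\sigma(t)=e^{-\sigma(T-t)},\qquad \hat k_\sigma=k_\sigma/\|k_\sigma\|.
\]
Part (b) of the following lemma is known from \cite[Thm.~3.2]{GKVW}. We include a
proof for completeness.

\begin{lemma}[Optimality system]\label{lem:kkt}
Let $(E,F)$ be a square pair.
\begin{enumerate}
\item[(a)] If $\sigma\in\Sigma$, $g\perp F$, $\|g\|=1$ and
$\alpha=|(g,\hat k_\sigma)|$, then
$\displaystyle\nu_*\ge\frac{1-\alpha}{\dist(g,E_\sigma)+\alpha}$.
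\item[(b)] If $\beta_\delta>0$, then
$\nu_\delta\le C(\lambda,\sigma_1)\,\beta_\delta^{-2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $\sigma=\sigma_j$ and $(s,\phi)=(\sigma_{j,h},\phi_{j,h})$. Put
\[
 \theta=\frac{\|k_s\|^2}{\lambda+\|k_s\|^2},\qquad g_s=(g,\hat k_s)\hat k_s .
\]
Define $v\in H^1_{(0)}(I)$ by $\dot v+sv=g-\theta g_s$, and let $\zeta=-v(T)k_s$. All
$e\in H^1_{(0)}(I)$ satisfy $(\dot e+se,k_s)=e(T)$. Hence $v(T)=(1-\theta)(g,k_s)$ and
$\zeta=-\lambda\theta g_s$, and
\[
 v(T)e(T)+(\dot e+se,\zeta)=0,\qquad \dot v+sv-\lambda^{-1}\zeta=g\perp F .
\]
Thus $w=(v\otimes\phi,\zeta\otimes\phi)$ satisfies $L(w,\cdot)=0$ on $\cW_\delta$,
and $\nu_\delta\ge\|w\|_\cW/\dist(w,\cW_\delta)$.

Since $s\|k_s\|^2\le\frac12$, we have $\|s\zeta\|\le(1-\theta)\|g_s\|$. So
$(\dot v+sv,s\zeta)$ is within $\|g_s\|$ of $(g,0)$ in $L_2(I)^2$. With
$\chi=\sqrt s\,\|\phi\|_{V'}\ge1$, identity \eqref{eq:graph} gives
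\[
 \sqrt s\,\|w\|_\cW\ge1-\|g_s\|,\qquad
 \sqrt s\dist(w,\cW_\delta)\le\chi\big(\dist(g,E_s)+\|g_s\|\big).
\]
Neither bound involves $\lambda$. Let $h\to0$ and use \eqref{eq:eigconv}.

(b) Let $w=(y,z)$. Define $(y_1,z_1)\in\cW_\delta$ by $b(y-y_1,\cZ_\delta)=0$ and
$b(\cY_\delta,z-z_1)=0$. Its distance from $w$ is at most
$\beta_\delta^{-1}\dist(w,\cW_\delta)$ by \cite{XZ}. For $(y',z')\in\cW_\delta$,
\[
 b(y',z_\delta-z_1)=((y-y_\delta)(T),y'(T))_H,\qquad
 b(y_\delta-y_1,z')=-\lambda^{-1}(z-z_\delta,z')_\cH .
\]
Choosing $y'=y_\delta-y_1$, $z'=z_\delta-z_1$ and subtracting yields
\[
 \|(y-y_\delta)(T)\|_H^2+\lambda^{-1}\|z-z_\delta\|_\cH^2
 \le\|(y-y_1)(T)\|_H^2+\lambda^{-1}\|z-z_1\|_\cH^2 .
\]
This bounds the right-hand sides of both equations. The claim follows from
\eqref{eq:LBB}, its transpose and
$\|\cdot\|_\cH\le\sigma_1^{-1/2}\|\cdot\|_\cZ$.
\end{proof}

%====================================================================
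\section{Finite Elements in Time}\label{sec:local}
%====================================================================
A good test space must be close to $\dot E=\{\dot e:e\in E\}$ for smooth spatial
modes and close to $E$ for oscillatory ones. We show that the largest angle between
these two spaces is almost a right angle whenever $E$ is local.

\subsection{Local spaces}
We express locality by a superapproximation, or discrete commutator, property;
cf.\ \cite{Bertoluzza}. We write $tv$ for the function $t\mapsto t\,v(t)$.

\begin{definition}\label{def:local}
Let $S\subset H^1(I)$ be a finite-dimensional space containing the constants. Then
$E=S\cap H^1_{(0)}(I)$ is \emph{$(\ell,\Lambda)$-local} if for every $v\in S$:
\begin{enumerate}
\item[(L1)] there is $r_v\in H^1_0(I)$ with $tv-r_v\in S$, $\|r_v\|\le\ell\|v\|$ and
$\|\dot r_v\|\le\Lambda\|v\|$;
\item[(L2)] $\dist(t\dot v,\dot S)\le\ell\|\dot v\|$.
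\end{enumerate}
In this case we put $\varepsilon=8(1+2\Lambda)\ell/T$.
\end{definition}

\begin{proposition}\label{prop:examples}
\begin{enumerate}
\item[(a)] Continuous piecewise polynomials with cell degrees between $1$ and $p$, on
any mesh with steps at most $\tau$, give a $(\tau,p+1)$-local space.
\item[(b)] Let $S$ contain the constants and have a basis $\theta_i$ with coefficient
functionals $c_i$. Assume that $\theta_i$ is supported in a closed interval
$J_i\subset\bar I$ with $|J_i|\le\tau<T$, that no point lies in more than $C_0$ of
these intervals, and that
\[
 \|\theta_i\|_\infty+|J_i|\,\|\dot\theta_i\|_\infty\le C_0,\qquad
 |c_i(v)|\le C_0|J_i|^{-1/2}\|v\|_{L_2(J_i)}\quad(v\in S).
\]
Then $E$ is $(C\tau,C)$-local with $C=C(C_0)$.
\end{enumerate}
\end{proposition}
Part (b) covers splines of fixed degree and any smoothness on locally quasi-uniform
meshes, by the local stability of B-splines \cite{deBoor}.
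\begin{proof}
(a) Consider a cell of length $\tau_k$ and degree $q$, with local variable
$\xi\in[-1,1]$. Let $cP_q(\xi)$ be the last term of the Legendre expansion of $v$, and
set
\[
 r_v=\frac{\tau_k}2\,\frac{q+1}{2q+1}\,c\,(P_{q+1}-P_{q-1})(\xi).
\]
This function vanishes at both ends of the cell and has the same coefficient of
$\xi^{q+1}$ as $tv$. Moreover $\dot r_v=(q+1)cP_q$, and on the cell
\[
 \|r_v\|^2=\frac{\tau_k^2(q+1)^2}{2(2q+3)(2q-1)}\|cP_q\|^2\le\tau^2\|v\|^2 .
\]
This proves (L1). For (L2), replace $t$ on each cell by its midpoint.

(b) Choose $s_i\in J_i$, with $s_i=0$ if $0\in J_i$ and $s_i=T$ if $T\in J_i$. Set
$r_v=\sum_i(t-s_i)c_i(v)\theta_i$. The $i$th term has norm at most
$C\tau\|v\|_{L_2(J_i)}$, and its derivative has norm at most $C\|v\|_{L_2(J_i)}$.
Bounded overlap gives (L1).

For (L2), extend $c_i$ to $L_2(J_i)$ with the same bound. Let
$G(t)=\int_0^ts\dot v(s)\,ds$ and $g=\sum_ic_i(G)\theta_i\in S$. For fixed $t$, the
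function $\rho_t(s)=\int_t^s(s'-t)\dot v(s')\,ds'$ differs from $G(s)-t\,v(s)$ by a
constant. Hence
\[
 \dot g(t)-t\dot v(t)=\sum_{i:\,t\in J_i}c_i(\rho_t)\dot\theta_i(t)
 \quad\text{for a.e. }t .
\]
If $t\in J_i$, then $|\rho_t|\le|J_i|^{3/2}\|\dot v\|_{L_2(J_i)}$ on $J_i$. So the
$i$th term is at most $C|J_i|^{1/2}\|\dot v\|_{L_2(J_i)}$. Square and integrate.
\end{proof}

\subsection{The barrier}

\begin{lemma}\label{lem:angle}
If $E\ne\{0\}$ is $(\ell,\Lambda)$-local, then
$\cos(E,\dot E)=\cos(\dot E,E)\le\varepsilon$.
\end{lemma}
\begin{proof}
We may assume $\varepsilon\le1$. Note that $\dot E=\dot S$ and
$\dim\dot E=\dim E=\dim S-1$. Hence there is $w\in S$ with $\|w\|=1$ and
$w\perp\dot S$. Split $Tw=w_++w_-$, where $w_+=tw-r_w$. Then $w_+\in E$, $w_-\in S$
and $w_-(T)=0$. For $v\in S$, (L1) and (L2) give
\[
 |(w_+,\dot v)|\le|(w,t\dot v)|+\ell\|\dot v\|\le2\ell\|\dot v\| .
\]
With $P=P_{\dot S}$ we obtain $\|Pw_-\|=\|Pw_+\|\le2\ell$. If $\|w_+\|\ge T/2$, then
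$\cos(E,\dot E)\le4\ell/T$ and we are done.

Otherwise $v:=w_-$ has norm at least $T/2$. Differentiating (L1) shows that
\begin{equation}\label{eq:comm}
 e+t\dot e-\dot r_e\in\dot S\qquad\text{for all }e\in S .
\end{equation}
For $e\in E$, use $e(0)=0=v(T)$, $w\perp\dot S$ and \eqref{eq:comm} to get
\[
 (\dot v,e)=-(v,\dot e)=(w_+,\dot e)=(w,t\dot e)+(\dot r_w,e)
 =(w,\dot r_e-e)+(\dot r_w,e).
\]
Thus $\|P_E\dot v\|\le1+2\Lambda$.

It remains to show that $\dot v$ is large. By \eqref{eq:comm},
\begin{align*}
 \|v-Pv\|^2=(v-Pv,\dot r_v-t\dot v)
 &=-(\dot v,r_v)-(Pv,\dot r_v)-(v-Pv,t\dot v)\\
 &\le2\ell\|v\|\,\|\dot v\|+2\ell\Lambda\|v\| .
\end{align*}
Add $\|Pv\|^2\le2\ell\|v\|$ and divide by $\|v\|$. Since $\varepsilon\le1$,
\[
 T/2\le\|v\|\le2\ell\|\dot v\|+2\ell(1+\Lambda)\le2\ell\|\dot v\|+T/4 .
\]
So $\|\dot v\|\ge T/(8\ell)$ and $\|P_E\dot v\|\le\varepsilon\|\dot v\|$.
\end{proof}

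\begin{theorem}[Stability barrier]\label{thm:barrier}
Let $(E,F)$ be a square pair with $(\ell,\Lambda)$-local $E$, and let
$\kappa=\max_{0\ne e\in E}\|\dot e\|/\|e\|$. Then, for all $\sigma,\sigma'>0$,
\begin{equation}\label{eq:circle}
 \big(\beta(\sigma)^2+\beta(\sigma')^2\big)^{1/2}
 \le1+(1+3\sigma T)\varepsilon+\kappa/\sigma' .
\end{equation}
In particular, for every $V_h$,
\[
 \beta_\delta\le\frac1{\sqrt2}
 \Big(1+(1+3\sigma_{1,h}T)\varepsilon+\frac\kappa{\sigma_{n_h,h}}\Big).
\]
\end{theorem}
\begin{proof}
Let $\gamma=\cos(E,F)=\cos(F,E)$. Take $e\in E$ with $\|e\|=1$ and
$\|P_Fe\|=\gamma$. By \eqref{eq:graph},
$\beta(\sigma')\le\gamma+\kappa/\sigma'$.

Next, Lemma~\ref{lem:angle} provides $e\in E$ with $\|\dot e\|=1$ and
$\|P_E\dot e\|\le\varepsilon$. By (L1), $\dist((T-t)e,E)\le\ell\|e\|$. Hence
\[
 \tfrac12\|e\|^2=(\dot e,(T-t)e)\le(\varepsilon T+\ell)\|e\|,
\]
so that $\|e\|\le3\varepsilon T$. By \eqref{eq:angles},
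$\|P_F\dot e\|\le\sqrt{1-\gamma^2}+\varepsilon$. Since $\|\dot e+\sigma e\|\ge1$,
\begin{equation}\label{eq:low}
 \beta(\sigma)\le\sqrt{1-\gamma^2}+(1+3\sigma T)\varepsilon .
\end{equation}
The vector $(\sqrt{1-\gamma^2},\gamma)$ has length one, which proves
\eqref{eq:circle}. The second claim follows from Lemma~\ref{lem:reduce}.
\end{proof}

For fixed degrees and quasi-uniform meshes we have $\varepsilon=O(\tau)$,
$\kappa=O(\tau^{-1})$ and $\sigma_{n_h,h}\ge\sigma_{n_h}\ge ch^{-2}$. This gives the
bound stated in the introduction. It applies in particular to $\tau\simeq h$.

\begin{corollary}\label{cor:kkt}
Consider a sequence of square pairs with local trial spaces such that
$\varepsilon\to0$ and $\dist(k_{\sigma_1},F)\to0$. Then $\liminf\nu_*\ge\sqrt2$.
\end{corollary}
\begin{proof}
For a fixed pair, choose a unit vector $g\perp F$ with $\dist(g,E)=\gamma$. As
$\sigma\to\infty$ in $\Sigma$, $\dist(g,E_\sigma)\to\gamma$ and $\hat k_\sigma$
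tends weakly to zero. Lemma~\ref{lem:kkt}(a) gives $1/\nu_*\le\gamma$. Now choose a
unit vector $g\perp F$ with $\dist(g,E_{\sigma_1})=\beta(\sigma_1)$. Then
$\alpha\le\dist(\hat k_{\sigma_1},F)\to0$ along the sequence. So \eqref{eq:low} gives
$1/\nu_*\le\sqrt{1-\gamma^2}+o(1)$.
\end{proof}

\subsection{A test space that attains the barrier}
Let $t_k=k\tau$ with $\tau=T/K$, and let $S$ be the space of continuous piecewise
linear functions. Then $E=S\cap H^1_{(0)}(I)$ is the trial space of \cite{BRU}. Define
\begin{equation}\label{eq:Fstar}
 F^\star=\Big\{w+\frac\tau{\sqrt{12}}\,\dot w:\ w\in S,\ w(0)=w(t_1)\Big\}.
\end{equation}
Because of the condition on the first cell, $F^\star$ contains the constants. This
matters because the adjoint state does not vanish at $t=0$. In the bases induced by
the hat functions, the temporal matrices are tridiagonal.

\begin{theorem}[Sharpness]\label{thm:attain}
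The pair $(E,F^\star)$ is square, and $\beta(\sigma)\ge1/\sqrt2$ for all $\sigma>0$,
$K\ge1$ and $T>0$. Moreover, $\dist(z,F^\star)\le2\tau\|\dot z\|$ for $z\in H^1(I)$.
Consequently, for all $\tau$ and $V_h$,
\[
 \beta_\delta\ge\frac1{\sqrt2\,c_h},\qquad \nu_\delta\le C(\lambda,\sigma_1)\,c_h^2 .
\]
\end{theorem}
\begin{proof}
Identify the space $Q$ of discontinuous piecewise linear functions with
$\R^K\times\R^K$, using the orthonormal Legendre basis on each cell. A function
$v\in S$ has the coordinates $(m(v),d(v))$, where
\[
 m_k(v)=\sqrt\tau\,\frac{v(t_k)+v(t_{k-1})}2,\qquad
 d_k(v)=\sqrt\tau\,\frac{v(t_k)-v(t_{k-1})}{\sqrt{12}} .
\]
The function $\frac\tau{\sqrt{12}}\dot v$ has the coordinates $(d(v),0)$. Hence
\begin{equation}\label{eq:sbp}
 m(v)\cdot d(w)+d(v)\cdot m(w)=\tfrac\tau{\sqrt{12}}\,[vw]_0^T\qquad(v,w\in S).
\end{equation}
If $v(0)=0$, then also $m_1(v)=\sqrt3\,d_1(v)$.

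The space $F^\star$ consists of the vectors $(m(w)+d(w),d(w))$ with $d_1(w)=0$, so it
has dimension $K$. By \eqref{eq:sbp}, it is orthogonal to all vectors
\[
 g=\big(d(v),\ m(v)-d(v)+(\alpha,0,\dots,0)\big),\qquad
 v\in S\cap H^1_0(I),\quad\alpha\in\R .
\]
These form a space of dimension $K$, which is therefore the orthogonal complement of
$F^\star$ in $Q$. Write $c=d(v)$ and $\alpha'=\alpha+(\sqrt3-1)c_1$. By
\eqref{eq:sbp}, $\sum_{k\ge2}m_k(v)c_k=-\sqrt3\,c_1^2$. Thus
\[
 \|g\|^2=|c|^2+\alpha'^2+\sum_{k\ge2}(m_k(v)-c_k)^2
 \ge2\sum_{k\ge2}c_k^2+4c_1^2+\alpha'^2 ,
\]
where we used $1+2\sqrt3\ge4$.

Now let $e\in E$, $d=d(e)$ and $s=\sqrt{12}/(\sigma\tau)$. The function
$f=e+\sigma^{-1}\dot e$ has the coordinates $(m(e)+sd,d)$. Since $m(e)\cdot d\ge0$ and
$m_1(e)^2=3d_1^2$,
\[
 \|f\|^2\ge(1+s^2)\sum_{k\ge2}d_k^2+(4+s^2)d_1^2 .
\]
Using \eqref{eq:sbp} once more,
\[
 (g,f)=(s-1)\,c\cdot d+\alpha d_1
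 =(s-1)\sum_{k\ge2}c_kd_k+\big((s-\sqrt3)c_1+\alpha'\big)d_1 .
\]
The Cauchy--Schwarz inequality gives
\[
 (g,f)^2\le\|g\|^2\Big[\frac{(s-1)^2}2\sum_{k\ge2}d_k^2
 +\Big(\frac{(s-\sqrt3)^2}4+1\Big)d_1^2\Big]\le\frac12\|g\|^2\|f\|^2 .
\]
So $\dist(f,F^\star)^2\le\frac12\|f\|^2$, that is, $\beta(\sigma)\ge1/\sqrt2$.

Given $z\in H^1(I)$, let $w\in S$ interpolate $z$ at $t_1,\dots,t_K$ and be constant
on the first cell. Then $\|z-w\|\le\tau\|\dot z\|$ and $\|\dot w\|\le\|\dot z\|$,
which proves the approximation bound. The remaining claims follow from
Lemmas~\ref{lem:reduce} and~\ref{lem:kkt}(b).
\end{proof}

\begin{remark}[Relation to earlier work]\label{rem:diff1}
\leavevmode
\begin{enumerate}
\item[(a)] The Crank--Nicolson choice $F=\dot E$ has $\beta(\sigma)\to1$ for fixed
$\sigma$ as $\tau\to0$. By \eqref{eq:circle}, it must degenerate when
$\sigma'\tau\to\infty$, as is known from \cite{AndreevThesis,AS}.
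Theorem~\ref{thm:barrier} shows that every test space for a local trial space faces
the same trade-off.
\item[(b)] The function $w$ in Lemma~\ref{lem:angle} generalizes the checkerboard
mode of central differences. For translation-invariant schemes, the necessity of such
a mode is familiar as fermion doubling \cite{NN}. Our proof does not use translation
invariance.
\item[(c)] Test functions $w+c\tau\dot w$ come from streamline upwinding \cite{BH}
and were used in time, with mesh-dependent norms, in \cite{LMN}. What
Theorem~\ref{thm:attain} adds is a weight and an initial condition for which they are
optimal in the natural norms.
\item[(d)] The negative result of \cite{GSS} concerns partitions without time slabs,
so it does not apply to tensorproduct spaces.
\end{enumerate}
\end{remark}

%====================================================================
\section{High Polynomial Degrees}\label{sec:p}
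%====================================================================
Higher order spaces are suggested in \cite[\S4.6]{BRU} as a way to improve the error
bound. We now determine their effect on stability. Consider a mesh
$0=t_0<\dots<t_K=T$ with steps $\tau_k$. Let $Q$ be the space of discontinuous
piecewise polynomials of degree at most $p$, and let $E=Q\cap H^1_{(0)}(I)$. Then
$\dim Q=K(p+1)$, $\dim E=Kp$ and $E_\sigma\subset Q$. In this section, $o(1)$ refers
to $p\to\infty$ with $\Omega,\mu,T$ fixed. It is uniform in the mesh, in $K$ and in
$F$. Put
\[
 \gamma_p=\sqrt{2\pi/\ln p}.
\]

\begin{theorem}[Sharp dependence on the degree]\label{thm:p}
\leavevmode
\begin{enumerate}
\item[(a)] On every mesh, every square pair $(E,F)$ has
$\beta_*\le(1+o(1))\gamma_p$.
\item[(b)] On uniform meshes, the test space $F^p$ in \eqref{eq:Fp} forms a square pair
with $E$ and satisfies $\beta(\sigma)\ge(1-o(1))\gamma_p$, uniformly in $\sigma>0$. It
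is defined cell by cell and contains all piecewise polynomials of degree less than
$p/2$.
\item[(c)] On uniform meshes, every square pair $(E,F)$ has
$\nu_*\ge(1-o(1))/(2\gamma_p)$.
\end{enumerate}
\end{theorem}

The reason for (a) is that the complement of $E_\sigma$ in $Q$ has one direction per
cell. As $\sigma\tau_k$ runs from $p$ to $p^2$, this direction passes through a number
of nearly orthogonal positions that is proportional to $\ln p$.

\subsection{Bessel polynomials}
For $f\in Q$, let $f^k\in\R^{p+1}$ be its coefficient vector on the $k$th cell in the
orthonormal basis $(-1)^j\sqrt{(2j+1)/\tau_k}\,P_j(\xi)$, $0\le j\le p$. The Bessel
polynomials \cite{KF}
\[
 Y_j(x)=\sum_{m=0}^j\frac{(j+m)!}{(j-m)!\,m!}\Big(\frac x2\Big)^m
 =\sum_{m=0}^jP_j^{(m)}(1)\,x^m
\]
satisfy $Y_{j+1}=(2j+1)xY_j+Y_{j-1}$ with $Y_{-1}=Y_0=1$. For $x>0$, the formula and
the recurrence give
\begin{equation}\label{eq:Y}
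 1+\tfrac12j(j+1)x\le Y_j\le Y_{j+1}\le(1+(2j+1)x)Y_j .
\end{equation}
Let $l(x)=(\sqrt{2j+1}\,Y_j(x))_{j=0}^p$ and $\hat l=l/|l|$. By the recurrence, the
sum $(x+x')\,l(x)\cdot l(x')$ telescopes:
\begin{equation}\label{eq:CD}
 (x+x')\,l(x)\cdot l(x')=Y_{p+1}(x)Y_p(x')+Y_p(x)Y_{p+1}(x')-2 .
\end{equation}
In particular, by \eqref{eq:Y},
\begin{equation}\label{eq:norml}
 x|l|^2=Y_pY_{p+1}-1\ge(p+1)^2x\Big(1+\frac{p^2x}4\Big),\qquad
 \vartheta:=\frac{p+1}{|l|}\le\Big(1+\frac{p^2x}4\Big)^{-1/2}<1 .
\end{equation}
If $e\in E$ and $f=\dot e+\sigma e$, then $e=\sum_m(-1)^m\sigma^{-m-1}f^{(m)}$ on each
cell. Since $P_j^{(m)}(-1)=(-1)^{j+m}P_j^{(m)}(1)$, evaluation at the left end gives
\begin{equation}\label{eq:left}
 \sigma\sqrt{\tau_k}\,e(t_{k-1})=l(x_k)\cdot f^k,\qquad x_k=2/(\sigma\tau_k).
\end{equation}

\begin{lemma}[Averaging over the spectrum]\label{lem:avg}
For large $p$ and every $\tau\in(0,T]$ there is a finitely supported probability
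measure on $\Sigma$, with expectation $\mathbb E_\tau$, such that the following holds
with $x=2/(\sigma\tau)$. On its support $p^2x\ge\ln^2p$, and for all $c\in\R^{p+1}$
and $g\in L_2(I)$,
\[
 \mathbb E_\tau\,(c\cdot\hat l(x))^2\le(1+o(1))\gamma_p^2|c|^2,\qquad
 \mathbb E_\tau\,(g,\hat k_\sigma)^2\le(1+o(1))\gamma_p^2\|g\|^2 .
\]
\end{lemma}
\begin{proof}
Let $s$ be uniformly distributed in the interval $J$ given by
$p\ln p\le\tau e^s/2\le p^2/\ln^2p$. Its length is $|J|=\ln p-3\ln\ln p$. Let
$\sigma(s)$ be the largest eigenvalue not exceeding $e^s$. Since $e^s\ge p/T$,
\eqref{eq:weyl} gives $0\le s-\ln\sigma(s)=o(1)$ uniformly. Thus $p^2x\ge\ln^2p$ and
$px=o(1)$. By \eqref{eq:Y}, $Y_p(x)\to\infty$ and $Y_{p+1}(x)/Y_p(x)\to1$ uniformly.
So \eqref{eq:CD} yields, for $s,s'\in J$,
\[
 0<\hat l(x)\cdot\hat l(x')\le(1+o(1))\frac{2\sqrt{xx'}}{x+x'}
 \le(1+o(1))\sech\frac{s-s'}2 .
\]
Let $A:\R^{p+1}\to L_2(J,ds/|J|)$ map $c$ to $c\cdot\hat l(x)$. Then $AA^*$ is the
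integral operator with kernel $\hat l(x)\cdot\hat l(x')$. Since
$\int_\R\sech(s/2)\,ds=2\pi$, the Schur test gives
$\|A\|^2\le(1+o(1))2\pi/|J|$. The same argument applies to $\hat k_\sigma$, because
$(k_\sigma,k_{\sigma'})=(1-e^{-(\sigma+\sigma')T})/(\sigma+\sigma')$ and
$\sigma T\to\infty$.
\end{proof}

\subsection{The barrier}
\begin{proof}[Proof of Theorem~\ref{thm:p}(a)]
Since $\dim Q-\dim F=K$, there is a space $G\subset Q$ of dimension $K$ orthogonal to
$F$. Let $N_\sigma$ be the orthogonal complement of $E_\sigma$ in $Q$, which also has
dimension $K$. For $g\in G$ and $\sigma\in\Sigma$, \eqref{eq:angles} gives
$\|P_{N_\sigma}g\|=\dist(g,E_\sigma)\ge\beta_*\|g\|$. Hence
$\cos(N_\sigma,G)=\cos(G,N_\sigma)\ge\beta_*$.

Let $n^k_\sigma\in Q$ be the unit vector supported in the $k$th cell with coefficients
$\hat l(x_k)$. For $f=\dot e+\sigma e\in E_\sigma$, Duhamel's formula gives
$|e(t)|\le\|f\|/\sqrt{2\sigma}$. So \eqref{eq:left} and \eqref{eq:norml} imply
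\[
 \|P_{E_\sigma}n^k_\sigma\|\le\big(x_k|l(x_k)|^2\big)^{-1/2}\le2/(p^2x_k).
\]
On the support of $\mathbb E_{\tau_k}$ this is at most $2/\ln^2p$, and therefore
$\|P_Gn^k_\sigma\|\ge\beta_*-4/\ln^2p$ there. Let $g_1,\dots,g_K$ be an orthonormal
basis of $G$. By Lemma~\ref{lem:avg},
\[
 K\Big(\beta_*-\frac4{\ln^2p}\Big)_+^2
 \le\sum_{i,k}\mathbb E_{\tau_k}\big(g_i^k\cdot\hat l(x_k)\big)^2
 \le(1+o(1))\gamma_p^2\sum_{i,k}|g_i^k|^2=(1+o(1))\gamma_p^2K .\qedhere
\]
\end{proof}

For the rest of this section the mesh is uniform with step $\tau$, and
$x=2/(\sigma\tau)$. We need a description of the distance to $E_\sigma$. Let
\[
 \omega_j=\frac{\int_{-1}^1P_j(\xi)e^{\xi/x}d\xi}{\int_{-1}^1e^{\xi/x}d\xi}
 =\frac{I_{j+1/2}(1/x)}{I_{1/2}(1/x)},\qquad
 r=\big((-1)^j\sqrt{2j+1}\,\omega_j\big)_{j=0}^p .
\]
At a positive argument, the modified Bessel functions are positive and decrease with
their positive order \cite[\S10.37]{DLMF}. Hence $1=\omega_0\ge\omega_1\ge\dots>0$ and
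$|r|\le p+1$. With $q=e^{-\sigma\tau}$, define $\Phi_0,\Phi_1:Q\to\R^K$ by
\[
 (\Phi_0f)_k=\hat l\cdot f^k,\qquad
 (\Phi_1f)_k=\frac{1-q}{|l|}\sum_{i<k}q^{k-1-i}\,r\cdot f^i .
\]

\begin{lemma}\label{lem:Phi}
We have $\|\Phi_1\|\le\vartheta$, and for all $g\in Q$,
\[
 \frac{|\Phi_0g-\Phi_1g|}{1+\vartheta}\le\dist(g,E_\sigma)
 \le\frac{|\Phi_0g-\Phi_1g|}{1-\vartheta}.
\]
\end{lemma}
\begin{proof}
The convolution weights $(1-q)q^m$ sum to at most one, so
$\|\Phi_1\|\le|r|/|l|\le\vartheta$. Also $\Phi_0\Phi_0^*=\Id$. Hence
$\Phi=\Phi_0-\Phi_1$ is onto, with singular values in $[1-\vartheta,1+\vartheta]$. For
$f=\dot e+\sigma e\in E_\sigma$, Duhamel's formula on one cell reads
\[
 \sigma\sqrt\tau\,e(t_k)=q\,\sigma\sqrt\tau\,e(t_{k-1})+(1-q)\,r\cdot f^k .
\]
Together with $e(0)=0$ and \eqref{eq:left}, this gives $\Phi f=0$. Comparing
dimensions, $\ker\Phi=E_\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:p}(c)]
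Take a unit vector $g\in Q$ orthogonal to $F$. By Lemma~\ref{lem:avg}, some $\sigma$ in
the support of $\mathbb E_\tau$ satisfies
$|\Phi_0g|+|(g,\hat k_\sigma)|\le(2+o(1))\gamma_p$. For this $\sigma$,
\eqref{eq:norml} gives $\vartheta\le2/\ln p=o(\gamma_p)$. Apply Lemmas~\ref{lem:Phi}
and~\ref{lem:kkt}(a).
\end{proof}

\subsection{An asymptotically optimal test space}
For $p\ge2$ let $M=(\ln p)^{1/4}$. Define $\psi\in\R^{p+1}$ by $\psi_j=0$ for $j<p/2$
and
\begin{equation}\label{eq:Fp}
 \psi_j=\frac1{\sqrt{p+1-j}}+\frac M{\sqrt p}+M\delta_{j,p}\quad(j\ge p/2),\qquad
 F^p=\{f\in Q:\psi\cdot f^k=0\text{ for all }k\}.
\end{equation}
The first term of $\psi_j$ serves the range $p\ll\sigma\tau\ll p^2$. The other two
serve the ranges above and below it.

\begin{proof}[Proof of Theorem~\ref{thm:p}(b)]
Clearly $\dim F^p=Kp$, and $F^p$ contains the stated polynomials. Since $F^p$ and
$E_\sigma$ lie in $Q$, it suffices in \eqref{eq:angles} to consider $g\in Q$ with
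$g^k=c_k\psi$, $c\in\R^K$. For such $g$ we have $\|g\|=|c||\psi|$,
$|\Phi_0g|=|c|\,\psi\cdot\hat l$ and $|\Phi_1g|\le|c|\,|\psi\cdot r|/|l|$. By
Lemma~\ref{lem:Phi},
\begin{equation}\label{eq:betap}
 \beta(\sigma)\ge\frac{\psi\cdot\hat l-|\psi\cdot r|/|l|}{(1+\vartheta)|\psi|}.
\end{equation}
Here $|\psi|\le\sqrt{1+\ln p}+2M=(1+o(1))\sqrt{\ln p}$. The numbers
$\sqrt{2j+1}\,\psi_j$ are non-negative and non-decreasing, so their alternating partial
sums are bounded by the last of them. As the $\omega_j$ decrease, Abel summation gives
$|\psi\cdot r|\le(1+2M)\sqrt{2p+1}$. Since $|l|\ge p+1$, we obtain
$|\psi\cdot r|/|l|=o(1)$. It remains to prove that, uniformly in $x>0$,
\begin{equation}\label{eq:goal}
 \psi\cdot\hat l/(1+\vartheta)\ge\sqrt{2\pi}-o(1).
\end{equation}
We may assume $M\ge4$.

\emph{Case $px\ge1/M$.} By \eqref{eq:Y} and \eqref{eq:norml},
\[
 \hat l_p^2\ge\frac{(2p+1)x}{1+(2p+1)x}\ge\frac1M .
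\]
Hence $\psi\cdot\hat l\ge M\hat l_p\ge\sqrt M$. This implies \eqref{eq:goal}, since
$M\to\infty$ and $\vartheta<1$.

\emph{Case $p^2x\le M$.} Using $x|l|^2\ge Y_p^2-1\ge p(p+1)x$, we find
\[
 \hat l_p^2\le(2p+1)x\Big(1+\frac1{Y_p^2-1}\Big)\le\frac{3(M+1)}p\le\frac{4M}p .
\]
The entries of $\hat l$ increase, so $\sum_{j\ge p/2}\hat l_j^2\ge\frac12$. Therefore
\[
 \psi\cdot\hat l\ge\frac M{\sqrt p}\sum_{j\ge p/2}\hat l_j
 \ge\frac M{2\sqrt p\,\hat l_p}\ge\frac{\sqrt M}4,
\]
which again implies \eqref{eq:goal}.

\emph{Case $M/p\le\rho:=px\le1/M$.} Here $\vartheta\le2/\sqrt M=o(1)$. For $j\le p-1$,
the recurrence gives $Y_{j-1}\ge(1-2\rho)Y_{j+1}$. With monotonicity in $j$, this yields
$Y_{p+1-i}\ge(1-2\rho)^{i/2}Y_p$ for $1\le i\le p$. Moreover,
$x|l|^2\le(1+3\rho)Y_p^2$. Let $1\le i\le\sqrt M/\rho$. Then $i\le p/\sqrt M\le p/2$
and $i\rho^2\le M^{-1/2}$, so that
\[
 \hat l_{p+1-i}\ge\Big(\frac{2\rho(1-M^{-1/2})}{1+3\rho}\Big)^{1/2}(1-2\rho)^{i/2}
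 =(1-o(1))\sqrt{2\rho}\,e^{-i\rho}.
\]
Since $\psi_{p+1-i}\ge i^{-1/2}$, we conclude that
\[
 \psi\cdot\hat l\ge(\sqrt2-o(1))\sum_{1\le i\le\sqrt M/\rho}
 \rho\,\frac{e^{-i\rho}}{\sqrt{i\rho}}
 \ge(\sqrt2-o(1))\int_{1/M}^{\sqrt M}\frac{e^{-s}}{\sqrt s}\,ds
 =\sqrt{2\pi}-o(1).\qedhere
\]
\end{proof}

\begin{remark}[Relation to earlier work, continued]
On each cell, testing with $F^p$ makes the polynomial part of the residual a multiple of
one fixed polynomial. The scheme is thus a tau method in the sense of Lanczos
\cite{Lanczos}. Gauss and Radau collocation, whose space-time stability is studied in
\cite{AS,FHN}, correspond to other choices of this polynomial.
Theorem~\ref{thm:p}(a) covers all such choices, as well as test spaces that are neither
polynomial nor local. It does not cover larger test spaces. For instance, $F=Q$ contains
every $E_\sigma$ and gives the temporal constant one for all $p$; cf.\ \cite{SW}.
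\end{remark}

%====================================================================
\section{Global Spaces in Time}\label{sec:global}
%====================================================================
We finally show that the tensorproduct form alone imposes no barrier below one.

\begin{theorem}[Asymptotically optimal stability]\label{thm:global}
\leavevmode
\begin{enumerate}
\item[(a)] If there are two different discrete eigenvalues $\sigma_{j,h}$, then
$\beta_\delta<1$ for every square pair.
\item[(b)] There is a sequence of square pairs with $\dot E=F$ such that
$\inf_{\sigma>0}\beta(\sigma)\to1$ and $\dist(g,F)\to0$ for every $g\in L_2(I)$. In
particular, the spaces $E$ approximate every element of $H^1_{(0)}(I)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) If $\beta_\delta=1$, Lemma~\ref{lem:reduce} gives $E_\sigma=E_{\sigma'}=F$ for some
$\sigma\ne\sigma'$. Then $E=\dot E$. A basis of $E$ thus solves a homogeneous linear
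system of differential equations with zero initial values, which is impossible.

(b) Fix $0<T'<T$. For $K\ge1$ let $\alpha=2K/T'$ and
\[
 \cL_K=\operatorname{span}\{s^je^{-\alpha s}:0\le j<K\}\subset L_2(0,\infty).
\]
Write $\|\cdot\|_+$ for the norm of $L_2(0,\infty)$, and let
$\Theta_K(\zeta)=\big(\frac{\alpha-\zeta}{\alpha+\zeta}\big)^K$.

\emph{Approximation.} A function is orthogonal to $\cL_K$ exactly if its Laplace
transform vanishes to order $K$ at $\alpha$. So the projector onto $\cL_K$ is
$\Id-U_KU_K^*$, where the isometry $U_K$ multiplies Laplace transforms by $\Theta_K$. On
the imaginary axis, $|\Theta_K|=1$ and $\Theta_K(\zeta)\to e^{-T'\zeta}$. By dominated
convergence, $U_K$ and $U_K^*$ converge strongly to the shift by $T'$ and its adjoint.
Hence the projector onto $\cL_K$ converges strongly to multiplication by the indicator
function of $(0,T')$.

\emph{Smallness at $s=T$.} The Laplace transform of $f\in\cL_K$ is
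$R(\zeta)/(\alpha+\zeta)^K$ with a real polynomial $R$ of degree less than $K$. Let
$\tilde f\in\cL_K$ have the transform $R(-\zeta)/(\alpha+\zeta)^K$. Then
$\|\tilde f\|_+=\|f\|_+$. The transform of $f$ at $-\zeta$ equals that of $\tilde f$ at
$\zeta$ divided by $\Theta_K(\zeta)$. For $0<\theta<1$, Plancherel's theorem on the line
$\operatorname{Re}\zeta=\theta\alpha$ therefore gives
\[
 \|e^{\theta\alpha s}f\|_+\le\Big(\frac{1+\theta}{1-\theta}\Big)^K\|f\|_+ ,
 \qquad\text{so}\qquad
 \|f\|_{L_2(T,\infty)}\le\rho^K\|f\|_+,\quad
 \rho=\frac{1+\theta}{1-\theta}\,e^{-2\theta T/T'} .
\]
Since $T>T'$, we can fix $\theta$ with $\rho<1$. In the orthonormal basis of Laguerre
functions, differentiation on $\cL_K$ is triangular with entries $-\alpha$ and
$-2\alpha$. Thus $\|f'\|_+\le2\alpha K\|f\|_+$ and
\[
 f(T)^2\le2\|f\|_{L_2(T,\infty)}\|f'\|_+\le4\alpha K\rho^K\|f\|_+^2 .
\]
It follows that $\sqrt T\,|f(T)|\le\epsilon_K\|f\|_{L_2(0,T)}$ for all $f\in\cL_K$, with
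$\epsilon_K\to0$.

\emph{The pair.} Let $K$ be so large that $\epsilon_K<\frac12$. On $I$ define
\[
 F=\{f(T-\cdot):f\in\cL_K\},\qquad E=\{v-v(0):v\in F\}.
\]
Differentiation is a bijection of $F$, so $\dot E=F$ and the pair is square. For
$e=v-v(0)$ we have $\dot v+\sigma v\in F$. With \eqref{eq:graph}, this gives
\[
 \dist(\dot e+\sigma e,F)\le\sigma\sqrt T\,|v(0)|\le\sigma\epsilon_K\|v\|,\qquad
 \|\dot e+\sigma e\|\ge\sigma(1-\epsilon_K)\|v\| .
\]
Hence $\beta(\sigma)^2\ge1-4\epsilon_K^2$ for all $\sigma>0$.

Finally, let $T'_m\uparrow T$ and let $(g_i)$ be dense in $L_2(I)$. For each $m$ choose
$K$ so large that $\epsilon_K<1/(2m)$ and
$\dist(g_i,F)\le\|g_i\|_{L_2(0,T-T'_m)}+1/m$ for $i\le m$. These pairs have the required
properties.
\end{proof}

\begin{remark}[Relation to earlier work, continued]
That weighted polynomials concentrate on a bounded interval is classical \cite{MS}. We
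use it to make a space that is invariant under differentiation almost satisfy the initial
condition. The price is poor resolution near $t=0$, and we claim no rate of convergence.
\end{remark}

%====================================================================
\section{Summary, conclusions and outlook}\label{sec:end}
%====================================================================
For square tensorproduct pairs in the natural norms, and without a CFL condition, the
temporal inf-sup constant behaves as follows.
\begin{itemize}
\item For finite elements of fixed degree, it is at most $1/\sqrt2$ in the limit of small
steps. The trial space of \cite{BRU} reaches this value with the test space
\eqref{eq:Fstar}. If $c_h$ is bounded, the resulting optimality system is quasi-optimal
for fixed $\lambda$, with no coupling of $\tau$ and $h$.
\item For continuous elements of degree $p$ on uniform meshes, its best value is
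$(1+o(1))\sqrt{2\pi/\ln p}$. This rules out a constant uniform in $p$. The decay is very
slow, however, and our asymptotic estimates give no information at moderate degrees.
\item Among all convergent families, its supremum is one and is not attained.
\end{itemize}
We have not determined the best constant for a fixed degree $p\ge2$ or for strongly graded
meshes. Our sharpness statements concern the state equation. Whether the lower bounds for
the optimality system are attained remains open.

\begin{thebibliography}{99}
\bibitem{BRU} N.~Beranek, M.\,A.~Reinhold, K.~Urban: A space-time variational method for
optimal control problems: well-posedness, stability and numerical solution.
arXiv:2010.00345.
\bibitem{UP} K.~Urban, A.~Patera: An improved error bound for reduced basis approximation
of linear parabolic problems. Math. Comp. 83 (2014), 1599--1615.
\bibitem{AndreevThesis} R.~Andreev: Stability of space-time Petrov--Galerkin
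discretizations for parabolic evolution equations. PhD thesis, ETH Z\"urich (2012).
\bibitem{AS} R.~Andreev, J.~Schweitzer: Conditional space-time stability of collocation
Runge--Kutta for parabolic evolution equations. Electron. Trans. Numer. Anal. 41 (2014).
\bibitem{LRS} R.~L\"oscher, M.~Reichelt, O.~Steinbach: Space-time tensor-product finite
element methods for parabolic problems. arXiv:2607.19107.
\bibitem{Andreev} R.~Andreev: Stability of sparse space-time finite element
discretizations of linear parabolic evolution equations. IMA J. Numer. Anal. 33 (2013),
242--260.
\bibitem{SW} R.~Stevenson, J.~Westerdiep: Stability of Galerkin discretizations of a mixed
space-time variational formulation of parabolic evolution equations. arXiv:1902.06279.
\bibitem{FHN} M.~Feischl, F.~Henr\'iquez, D.~Niederkofler: Optimal time-adaptivity for
parabolic problems. arXiv:2512.05676.
\bibitem{FGN} M.~Feischl, B.~Gr\"a{\ss}le, D.~Niederkofler: Instance optimality of a
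space-time adaptive Radau method. arXiv:2611.40978.
\bibitem{XZ} J.~Xu, L.~Zikatanov: Some observations on Babu\v ska and Brezzi theories.
Numer. Math. 94 (2003), 195--202.
\bibitem{NS} Yu.~Netrusov, Yu.~Safarov: Weyl asymptotic formula for the Laplacian on
domains with rough boundaries. Comm. Math. Phys. 253 (2005).
\bibitem{BO} I.~Babu\v ska, J.~Osborn: Eigenvalue problems. In: Handbook of Numerical
Analysis, Vol.~II. North-Holland (1991).
\bibitem{TV} F.~Tantardini, A.~Veeser: The $L^2$-projection and quasi-optimality of
Galerkin methods for parabolic equations. SIAM J. Numer. Anal. 54 (2016).
\bibitem{GKVW} F.~Gaspoz, C.~Kreuzer, A.~Veeser, W.~Wollner: Quasi-best approximation in
optimization with PDE constraints. arXiv:1904.07049.
\bibitem{Bertoluzza} S.~Bertoluzza: The discrete commutator property of approximation
spaces. C.~R. Acad. Sci. Paris S\'er.~I 329 (1999).
\bibitem{deBoor} C.~de~Boor: A Practical Guide to Splines, revised edn. Springer (2001).
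\bibitem{NN} H.\,B.~Nielsen, M.~Ninomiya: A no-go theorem for regularizing chiral
fermions. Phys. Lett.~B 105 (1981).
\bibitem{BH} A.\,N.~Brooks, T.\,J.\,R.~Hughes: Streamline upwind/Petrov--Galerkin
formulations for convection dominated flows with particular emphasis on the incompressible
Navier--Stokes equations. Comput. Methods Appl. Mech. Engrg. 32 (1982).
\bibitem{LMN} U.~Langer, S.\,E.~Moore, M.~Neum\"uller: Space-time isogeometric analysis of
parabolic evolution problems. Comput. Methods Appl. Mech. Engrg. 306 (2016).
\bibitem{GSS} G.~Gantner, R.~Smeets, R.~Stevenson: A double-adaptivity solver for
parabolic PDEs. arXiv:2609.01748.
\bibitem{KF} H.\,L.~Krall, O.~Frink: A new class of orthogonal polynomials: the Bessel
polynomials. Trans. Amer. Math. Soc. 65 (1949).
\bibitem{DLMF} F.\,W.\,J.~Olver et al. (eds.): NIST Handbook of Mathematical Functions.
Cambridge University Press (2010).
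\bibitem{Lanczos} C.~Lanczos: Trigonometric interpolation of empirical and analytical
functions. J. Math. Phys. 17 (1938).
\bibitem{MS} H.\,N.~Mhaskar, E.\,B.~Saff: Where does the sup norm of a weighted polynomial
live? Constr. Approx. 1 (1985).
\end{thebibliography}

\end{document}
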